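# ON THE NUMBER OF SHIFTS IN GENERALIZED LAGRANGIANS WITH A MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized Lagrangians are considered whose penalty is a sum of shifted terms $\varrho_i\|p-v_i\|^\alpha$, $\alpha>1$. For lower semicontinuous primal functionals bounded below, strong duality on a dense set of feasible right-hand sides is known to hold with one shift in Hilbert space, and with an infinite series of shifts in any Banach space. It is shown that exactly $n+1$ shifts are needed in the space of continuous functions from an interval to $R^n$, normed by the maximum of a smooth norm. The exact number is also found for every semialgebraic norm on $R^n$. A linear-quadratic control problem for an $n$-dimensional time-lag system is given in which, for a generic reference control and a $C^1$ norm of this smooth type, every terminal function requires $n+1$ shifts.

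## 0. INTRODUCTION

Kurcyusz [12] associates a Lagrangian with any family of prices $\varphi(\cdot,w)$ on the space $P$ of constraint values. Strong duality then means that the primal functional is supported by the negative of a price. His main example is the shifted penalty $\varrho\|p-v\|^\alpha$. He formulates the method of multipliers in a Banach space, and his computations for time-lag systems show that the choice of norm matters. His convergence theorem and the penalties in those computations use Hilbert norms, while the constraint violation is measured in maximum norms.

Much is known about the existence of supporting prices. Dolecki and Kurcyusz [7] proved that one shift gives a dense set of support points in a uniformly convex space. Borwein and Preiss [4] obtained this in reflexive spaces with the Kadec–Klee property, and showed that an infinite series of shifts works in every Banach space. Fabian and Revalski [9] characterized the reflexive Kadec–Klee spaces by a generic version of the one-shift principle. The parallel theory of nearest points is surveyed in [3].

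In any reflexive space two shifts are enough, since the linear term in Stegall's principle [15] can be majorized by a second shift. In $c_0$ no finite number is enough (see Section 2). The exponent $\alpha=1$ belongs to the theory of exact penalties [5] [8] [10], where one term is enough in every space. To our knowledge, no space was known in which the required number is finite and greater than two.

This paper shows that every finite number occurs, and in the usual state spaces of time-lag systems. For $C([a,b];R^n)$, with a smooth norm on $R^n$, the number is $n+1$ (Theorem 4.2). So the one-shift theory does not extend to these spaces with any number of shifts independent of $n$, although the infinite series of [4] can always be replaced there by a finite sum.

Section 3 proves the lower bounds by showing that certain vector measures are not short sums of norm-attaining functionals. Section 4 proves the matching upper bounds. Section 5 treats a control problem of the kind computed in [12].

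## 1. PRELIMINARIES

Let $P$ be a real Banach space, $Q:Y\to R$ a functional and $\{Y_p\}_{p\in P}$ a family of subsets of $Y$. The problem is to minimize $Q$ over $Y_{p_0}$. Its primal functional
$$\hat Q(p)=\inf_{y\in Y_p}Q(y)$$
is always assumed to be bounded below and not identically $+\infty$.

Fix $\alpha>1$. For $w=(\varrho_i,v_i)_{i=1}^m\in W_m=(R_+\times P)^m$ put
$$\varphi(p,w)=\sum_{i=1}^m\varrho_i\|p-v_i\|^\alpha. \tag{1.1}$$
The Lagrangian of [12] and its dual functional are
$$L(y,w)=Q(y)+\inf_{p:\,y\in Y_p}\varphi(p,w)-\varphi(p_0,w),$$
$$\hat L(w)=\inf_yL(y,w)=\inf_p\{\hat Q(p)+\varphi(p,w)-\varphi(p_0,w)\}. \tag{1.2}$$

If $\hat Q$ is lower semicontinuous (l.s.c.), then $\sup_w\hat L(w)=\hat Q(p_0)$ already for $m=1$: take $v_1=p_0$ and let $\varrho_1\to\infty$. The question is whether the supremum is attained. We say that *$m$ shifts suffice at $p_0$* if $\hat Q(p_0)<\infty$ and some $w\in W_m$ satisfies $\hat L(w)=\hat Q(p_0)$, that is,
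$$\hat Q(p_0)-\hat Q(p_0+h)\le\varphi(p_0+h,w)-\varphi(p_0,w)\qquad\forall h\in P. \tag{1.3}$$

The *shift number* $s(P)$ is the least $m$ such that, for every l.s.c. $\hat Q$, the points at which $m$ shifts suffice are dense in $\{\hat Q<\infty\}$. If there is no such $m$, then $s(P)=\infty$.

Let $E$ denote $R^n$, $n\ge1$, with a norm $|\cdot|$. The dual norm is $|\cdot|_*$ and the Euclidean norm is $|\cdot|_2$. The normal cone of the unit ball at $x$, $|x|\le1$, is
$$N(x)=\{\xi\in E^*:\langle\xi,x\rangle=|\xi|_*\}.$$
It equals $\{0\}$ if $|x|<1$. Define
$$f(E)=\min\{m:\ N(x_1)+\dots+N(x_m)=E^*\text{ for some unit vectors }x_i\}. \tag{1.4}$$
This number is a relative of the fixing and hindering numbers of convex bodies [2].

The least number of vectors that positively span $E^*$ is $n+1$ [6]. Every functional lies in some $N(x)$, and every $N(x)$ lies in a half-space. Hence $2\le f(E)\le n+1$. Here are three examples.

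(i) If the norm is *smooth*, i.e. differentiable away from zero, the normal cones at unit vectors are rays. So $f(E)=n+1$.

(ii) If the ball is a polytope and $x$ is a vertex, then $N(x)+N(-x)=E^*$. So $f(E)=2$.

(iii) Let $|x|=\max(|x'|_2,|x''|_\infty)$, where $x=(x',x'')\in R^k\times R^{n-k}$ and $1\le k\le n$. Then $f(E)=k+1$. Indeed, each normal cone projects onto a ray or onto zero in $R^k$, so $k+1$ points are needed. The points $(x_i',\pm(1,\dots,1))$ work if the $k+1$ unit vectors $x_i'$ positively span $R^k$ and both signs occur.

A norm is *semialgebraic* if its graph is a finite Boolean combination of sets given by polynomial inequalities. The norms in (ii) and (iii) are of this kind.

From now on $T$ is a nonempty compact Hausdorff space, and $C(T;E)$ has the norm $\|p\|=\max_t|p(t)|$. Its dual consists of the measures $g\nu$, where $\nu\ge0$ is a finite Radon measure and $g\in L^1(\nu;E^*)$. The dual norm is $\|g\nu\|=\int|g|_*\,d\nu$.

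Put $T^{(0)}=T$, let $T^{(j+1)}$ be the set of accumulation points of $T^{(j)}$, and define
$$r(T)=\sup\{j\in\{0,1,2,\dots\}:T^{(j)}\ne\emptyset\}.$$
The space $T$ is *scattered* if every nonempty closed subset has an isolated point. If $T$ is not scattered, then $r(T)=\infty$. We use two classical facts [13]:

- If $T$ is not scattered, it can be mapped continuously onto $[0,1]$.
- If $T$ is scattered, it has a base of clopen sets, and every Radon measure on it is purely atomic.

Both $C([a,b];E)$ and $L^\infty(a,b;E)$ are isometric to spaces $C(T;E)$ with $T$ not scattered. The same is true of the $C^1$ space of Section 5.

## 2. DUALITY AND NORM-ATTAINING MULTIPLIERS

A functional $\lambda\in P^*$ is a *multiplier* at $p_0$ if $p_0$ minimizes $\hat Q+\lambda$. It is *norm-attaining* if $\langle\lambda,u\rangle=\|\lambda\|$ for some $u$ with $\|u\|\le1$. Let $\Sigma_m$ be the set of sums of $m$ norm-attaining functionals. It is a cone, and $\Sigma_m\subset\Sigma_{m+1}$. The equality $\Sigma_2=P^*$ holds whenever $\Sigma_1$ is residual; see [11] for this circle of questions.

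**Proposition 2.1**

If $\hat Q$ is convex, then $m$ shifts suffice at $p_0$ iff some multiplier at $p_0$ belongs to $\Sigma_m$.

*Proof.* The terms of (1.1) are convex and continuous. By the subdifferential sum rule, (1.3) holds iff there is a multiplier $\lambda=\sum\lambda_i$ with $\lambda_i\in\partial(\varrho_i\|\cdot\|^\alpha)(p_0-v_i)$. Since $\alpha>1$,
$$\partial(\varrho\|\cdot\|^\alpha)(u)=\{\lambda:\ \langle\lambda,u\rangle=\|\lambda\|\,\|u\|,\ \ \|\lambda\|=\alpha\varrho\|u\|^{\alpha-1}\}.$$
The union of these sets over $\varrho\ge0$ and $u\in P$ is $\Sigma_1$. ∎

For $\lambda\in P^*$ consider the problem with
$$Y=P,\qquad Y_p=\{p\},\qquad Q(y)=\log\big(1+e^{-\langle\lambda,y\rangle}\big). \tag{2.1}$$
Here $\hat Q=Q$ is positive, convex, smooth and Lipschitz. Its only multiplier at any point is a positive multiple of $\lambda$. Therefore, if $\lambda\notin\Sigma_m$, then $m$ shifts suffice at no point. For instance $s(c_0)=\infty$, because the norm-attaining functionals on $c_0$ are finitely supported.

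Parts (a) and (b) of the next proposition rest on the classical description of extremal measures (compare [14]).

**Proposition 2.2**

Let $P=C(T;E)$.

(a) If $g\nu\in\Sigma_m$, there are $u_1,\dots,u_m$ in the unit ball of $P$ such that, for $\nu$-almost every $t$,
$$g(t)\in\Gamma(t):=N(u_1(t))+\dots+N(u_m(t)). \tag{2.2}$$

(b) Suppose $E$ is strictly convex, $\nu$ is concentrated on a closed set $Z$, and $g$ is continuous and nowhere zero on $Z$. Then $g\nu\in\Sigma_1$.

(c) $\Sigma_{f(E)}=P^*$.

*Proof.* (a) Let $g\nu=\sum\lambda_i$, where $\lambda_i$ attains its norm at $u_i$. Take a common dominating measure $\mu$ and write $\nu=\theta\mu$, $\lambda_i=g_i\mu$. The equality $\int\langle g_i,u_i\rangle d\mu=\int|g_i|_*d\mu$ forces $g_i(t)\in N(u_i(t))$ for $\mu$-almost every $t$. Since $\theta g=\sum g_i$ and $\theta>0$ holds $\nu$-almost everywhere, (2.2) follows.

(b) For $t\in Z$ there is exactly one unit vector $u(t)$ with $g(t)\in N(u(t))$. Uniqueness and compactness of the sphere make $u$ continuous. Extend $u$ to $T$ by Tietze's theorem and retract radially onto the unit ball of $E$. Then $g\nu$ attains its norm at the resulting function.

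(c) Take $x_1,\dots,x_m$ as in (1.4). The Jordan decompositions of the coordinates of $\lambda$ give a finite sum $\lambda=\sum_ld_l\nu_l$, with $d_l\in E^*$ and $\nu_l\ge0$. Write $d_l=\sum_i\zeta_{il}$ with $\zeta_{il}\in N(x_i)$. Then $\sum_l\zeta_{il}\nu_l$ attains its norm at the constant function $x_i$. ∎

## 3. LOWER BOUNDS FOR THE NUMBER OF SHIFTS

We look for a density $g$ whose direction oscillates too much for (2.2) to hold. Continuity of the $u_i$ does not settle this at once, because the cone $\Gamma(t)$ can jump. Two nearly opposite vectors, for example, generate directions far from both. For smooth norms we shall count these degenerations.

Let $g$ be an $E^*$-valued function that is defined and nonzero on $A\subset T$. We say that $A$ *surrounds* a point $t$ if, for every neighborhood $U$ of $t$, the directions
$$g(\tau)/|g(\tau)|_*,\qquad\tau\in A\cap U,$$
are dense in the unit sphere of $E^*$. Nonempty sets $A_0,\dots,A_k$, on all of which $g$ is defined and nonzero, form a *chain* if $A_{j-1}$ surrounds every point of $A_j$ for $j=1,\dots,k$.

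**Lemma 3.1**

(a) If $T$ is not scattered, there are a nonempty countable set $A$ and a function $g$ with $|g|_*=1$ such that $A$ surrounds each of its points.

(b) If $r(T)\ge k\ge1$, there is a chain $A_0,\dots,A_k$ of countable sets, for some $g$ with $|g|_*=1$.

*Proof.* Let $(d_l)$ be a dense sequence in the unit sphere of $E^*$.

(a) Let $\pi:T\to[0,1]$ be a continuous surjection. By compactness and Zorn's lemma there is a minimal closed set $Z$ with $\pi(Z)=[0,1]$. Take pairwise disjoint countable dense sets $D_l\subset[0,1]$, and form $B_l\subset Z$ by choosing one preimage of each point of $D_l$. The closure of $B_l$ is mapped onto $[0,1]$, so it equals $Z$. Put $A=\bigcup B_l$ and $g=d_l$ on $B_l$.

(b) If $T$ is not scattered, take every $A_j$ equal to the set $A$ from (a).

Suppose $T$ is scattered, and put $R_j=T^{(j)}\setminus T^{(j+1)}$. Then $R_k\neq\emptyset$. A point $t\in R_j$, $j\ge1$, has a closed neighborhood $U$ with $U\cap T^{(j)}=\{t\}$. The set $U\cap R_{j-1}$ is infinite and $t$ is its only accumulation point. So every sequence of distinct points in this set converges to $t$.

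Let $A_k$ consist of one point of $R_k$, with any unit value of $g$. Given a countable set $A_j\subset R_j$, choose for each pair $(t,l)$, $t\in A_j$, a sequence in $R_{j-1}$ converging to $t$. These countably many sequences can be made disjoint by choosing their terms one at a time. Let $A_{j-1}$ be their union, and put $g=d_l$ on the sequence belonging to $(t,l)$. ∎

**Lemma 3.2**

Let $u_1,\dots,u_m$ lie in the unit ball of $C(T;E)$, and define $\Gamma$ by (2.2).

(a) Suppose $E$ is smooth, $1\le k\le n$, and $g(t)\in\Gamma(t)$ on all sets of a chain $A_0,\dots,A_k$. Then $m\ge k+1$.

(b) Suppose $E$ is semialgebraic and $g(t)\in\Gamma(t)$ on a nonempty set $A$ that surrounds each of its points. Then $m\ge f(E)$.

*Proof.* (a) Assume $m\le k$, so that $m\le n$. Where $u_i(t)\ne0$, let $\xi_i(t)$ be the derivative of the norm at $u_i(t)$. It is a unit functional that depends continuously on $t$. Put
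$$I(t)=\{i:|u_i(t)|=1\}.$$
The cone $\Gamma(t)$ is generated by the $\xi_i(t)$ with $i\in I(t)$, and $I(\tau)\subset I(t)$ for $\tau$ near $t$. At the points of the chain $I(t)\ne\emptyset$, since $g(t)\ne0$.

Let
$$\kappa(t)=|I(t)|-\operatorname{rank}\,(\xi_i(t))_{i\in I(t)}$$
be the dimension of the space of linear relations among the generators. We prove by induction on $j$ that
$$\kappa(t)\ge j\qquad\forall t\in A_j. \tag{3.1}$$
This is clear for $j=0$. Let $j\ge1$ and $t\in A_j$, and suppose $\kappa(t)\le j-1$.

*Case $\kappa(t)=0$.* The generators are independent, so some $e\in E$ satisfies $\langle\xi_i(t),e\rangle=-1$ for all $i\in I(t)$. Then $\langle g(\tau),e\rangle\le0$ for all $\tau\in A_{j-1}$ near $t$. Hence $A_{j-1}$ does not surround $t$, a contradiction.

*Case $\kappa(t)\ge1$.* The rank $q$ of the generators at $t$ is at most $m-1\le n-1$. Choose $I'\subset I(t)$ indexing $q$ independent generators. There is $\gamma>0$ such that, for $\tau$ near $t$ and all real $a_i$,
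$$\Big|\sum_{i\in I'}a_i\xi_i(\tau)\Big|_*\ge\gamma\sum_{i\in I'}|a_i|. \tag{3.2}$$

Let $\tau\in A_{j-1}$ be near $t$. Since $I(\tau)\subset I(t)$, the family $(\xi_i(\tau))_{i\in I(t)}$ has at least $\kappa(\tau)$ independent relations. By the induction hypothesis $\kappa(\tau)\ge j-1\ge\kappa(t)$, so the rank of this family is at most $q$. By (3.2) its members with $i\in I'$ span it. In particular $g(\tau)$ is a linear combination of them.

Since $q<n$, there is a unit vector $e$ with $\langle\xi_i(t),e\rangle=0$ for $i\in I'$. Near $t$ we have $|\langle\xi_i(\tau),e\rangle|\le\gamma/2$ for these $i$, and (3.2) gives
$$|\langle g(\tau),e\rangle|\le\tfrac12|g(\tau)|_*.$$
Some unit functional takes the value $1$ at $e$. So again $A_{j-1}$ does not surround $t$.

This proves (3.1). At a point $t\in A_k$ the rank is at least one, whence $m\ge\kappa(t)+1\ge k+1$. This contradicts the assumption.

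(b) Let $Z$ be the closure of $A$. For an open orthant $V\subset E^*$, consider
$$F_V=\Big\{(x_1,\dots,x_m):\ |x_i|\le1,\ \ V\cap\sum_iN(x_i)\ne\emptyset\Big\}.$$
By the Tarski–Seidenberg theorem [1], a set defined from semialgebraic sets by a first-order formula is semialgebraic. So $F_V$ is semialgebraic, and in particular a finite Boolean combination of open sets. The same is then true of its continuous preimage
$$G_V=\{t\in Z:V\cap\Gamma(t)\ne\emptyset\}.$$
Consequently the boundary of $G_V$ is nowhere dense in $Z$. By hypothesis $G_V$ is dense in $Z$, so its interior is dense too.

The $2^n$ sets $G_V$ therefore have a common point $t$. A convex cone different from $E^*$ lies in a half-space $\{\langle\cdot,e\rangle\le0\}$, $e\ne0$, and so misses an open orthant. Thus $\Gamma(t)=E^*$, and $m\ge f(E)$. ∎

**Theorem 3.1**

Let $P=C(T;E)$ and $m\ge1$. Suppose that either

(a) $E$ is smooth and $m\le\min(n,r(T))$, or

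(b) $E$ is semialgebraic, $T$ is not scattered and $m<f(E)$.

Then $\Sigma_m\ne P^*$. There is a problem with a positive, convex, smooth and Lipschitz primal functional for which $m$ shifts suffice at no point.

*Proof.* In case (a) take the chain of Lemma 3.1(b) with $k=m$. In case (b) take the set of Lemma 3.1(a). Let $\nu$ be a finite measure concentrated on the countably many points involved, with positive mass at each.

If $g\nu\in\Sigma_m$, then by Proposition 2.2(a) the inclusion (2.2) holds at all these points. This contradicts Lemma 3.2. Now use problem (2.1) with $\lambda=g\nu$. ∎

## 4. THE EXACT NUMBER OF SHIFTS

The first upper bound needs no convexity. Its shifts differ from $p_0$ by fixed constant functions, and only the weights depend on the problem.

**Theorem 4.1**

Let $E$ and $T$ be arbitrary, let $P=C(T;E)$, and let the unit vectors $x_1,\dots,x_m$ satisfy $\sum N(x_i)=E^*$. If $\hat Q$ is l.s.c., then for a dense set of points $p_0$ in $\{\hat Q<\infty\}$ inequality (1.3) holds with $v_i=p_0-x_i$ and suitable $\varrho_i\ge0$.

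*Proof.* **Step 1: choice of $p_0$.** After a translation, the point to be approximated is $0$, and $\hat Q(0)<\infty$. Fix $t_*\in T$, put $P_*=\{q\in P:q(t_*)=0\}$, and identify $E$ with the constant functions. For $M>0$ define
$$\chi(x)=\sqrt{1+|x|_2^2}-1,\qquad G(q)=\min_{x\in E}\{\hat Q(q+x)+M\chi(x)\},\quad q\in P_*.$$
Since $\hat Q$ is l.s.c. and bounded below and $\chi$ has compact level sets, the minimum is attained and $G$ is l.s.c. and bounded below.

Ekeland's principle [8] gives $q_0\in P_*$ such that
$$G(q_0)+M\|q_0\|\le G(0),\qquad G(q_0)\le G(q)+M\|q-q_0\|\quad\forall q\in P_*.$$
Let $\bar x$ attain the minimum defining $G(q_0)$, and put $p_0=q_0+\bar x$. The first inequality yields
$$\chi(\bar x)+\|q_0\|\le\big(\hat Q(0)-\inf\hat Q\big)/M.$$
So $p_0$ is as close to $0$ as we wish if $M$ is large.

In the second inequality take $q=q_0+h-h(t_*)$, and estimate $G(q)$ by using $x=\bar x+h(t_*)$. The first and second derivatives of $\chi$ are bounded. Hence, with $b=M\chi'(\bar x)$ and some constant $M'$,
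$$\hat Q(p_0)-\hat Q(p_0+h)\le\langle b,h(t_*)\rangle+M\|h-h(t_*)\|+M'\min(\|h\|,\|h\|^2). \tag{4.1}$$

**Step 2: estimates from the normal cones.** For $h\in P$ define $c=c(h)\in R^m$ by
$$c_i=\max\{\langle\xi,h(t)\rangle:\ t\in T,\ \xi\in N(x_i),\ |\xi|_*=1\}.$$
Then $\|x_i+h\|\ge1+c_i$. A decomposition $d=\sum\zeta_i$ with $\zeta_i\in N(x_i)$ gives a vector $a=(|\zeta_i|_*)_i\in R^m_+$ such that
$$\langle d,h(t)\rangle\le a\cdot c(h)\qquad\forall t\in T,\ h\in P. \tag{4.2}$$

Choose a finite list of functionals $d_l$ with $|x|\le\sum_l|\langle d_l,x\rangle|$ on $E$. For each $i$, include in the list a unit element of $N(x_i)$, with its one-term decomposition. Let $a_l^\pm$ correspond to $\pm d_l$ in (4.2), and put $\sigma=\sum_l(a_l^++a_l^-)$. Then $\sigma_i\ge1$ for all $i$.

By (4.2),
$$|\langle d_l,h(t)-h(t_*)\rangle|\le(a_l^++a_l^-)\cdot c,\qquad|\langle d_l,h(t)\rangle|\le(a_l^++a_l^-)\cdot c^+,$$
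where $c^+$ is the coordinatewise positive part. Summing over $l$ and putting $\gamma=1/\sum\sigma_i$, we get
$$\|h-h(t_*)\|\le\sigma\cdot c,\qquad\max_ic_i^+\ge\gamma\|h\|. \tag{4.3}$$

**Step 3: choice of the weights.** The function
$$\omega(\theta)=\max(1+\theta,0)^\alpha-1-\alpha\theta$$
is nonnegative and convex on $R$ and increasing on $R_+$, with $\omega''(0)>0$. Hence there is $\gamma'>0$ with $\omega(\gamma\theta)\ge\gamma'\min(\theta,\theta^2)$ for $\theta\ge0$.

Let $a$ correspond to $b$ in (4.2), and put $\varrho=(a+K\sigma)/\alpha$ with $K>0$. By (4.2) and (4.3),
$$\begin{aligned}\sum_i\varrho_i\big(\|x_i+h\|^\alpha-1\big)&\ge\alpha\,\varrho\cdot c+\sum_i\varrho_i\,\omega(c_i)\\&\ge\langle b,h(t_*)\rangle+K\|h-h(t_*)\|+\frac{K\gamma'}{\alpha}\min(\|h\|,\|h\|^2).\end{aligned}$$
For large $K$ this majorizes the right-hand side of (4.1), which gives (1.3). ∎

**Theorem 4.2**

(a) If $E$ is smooth and $r(T)\ge n$, in particular if $T$ is a nondegenerate interval, then
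$$s(C(T;E))=n+1.$$

(b) If $E$ is semialgebraic and $T$ is not scattered, then
$$s(C(T;E))=f(E).$$

(c) Every integer $m\ge2$ is the shift number of some equivalent norm on $C[0,1]$.

*Proof.* Parts (a) and (b) combine Theorems 3.1 and 4.1.

For (c), apply (a) with $T=[0,1]$ and $E$ Euclidean of dimension $m-1$. The space $C(T;E)$ is isomorphic to the space of continuous real functions on $m-1$ disjoint intervals. By Milutin's theorem [13], $C(K)$ is isomorphic to $C[0,1]$ for every uncountable compact metric space $K$. ∎

For the Euclidean norm, among others, the points at which $n+1$ shifts suffice can be described exactly. They are the points of calmness, at which the ordinary exact penalty works [5].

**Theorem 4.3**

Let $n\ge2$, let $E$ be smooth and strictly convex, let $T$ be infinite, and let $P=C(T;E)$. If $\hat Q(p_0)<\infty$, the following are equivalent:

(i) some finite number of shifts suffices at $p_0$;

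(ii) there is $C$ such that $\hat Q(p_0)-\hat Q(p_0+h)\le C\|h\|$ for all $h$;

(iii) $n+1$ shifts suffice at $p_0$.

*Proof.* Clearly (iii) implies (i). Also (i) implies (ii), because $\varphi(\cdot,w)$ is locally Lipschitz and $\hat Q$ is bounded below.

To derive (iii) from (ii), it is enough to find unit vectors $u_0,\dots,u_n\in P$, weights $\sigma_i>0$ and $\gamma>0$ such that
$$\sum_{i=0}^n\sigma_i\big(\|u_i+h\|^\alpha-1\big)\ge\gamma\|h\|\qquad\forall h\in P. \tag{4.4}$$
One then takes $v_i=p_0-u_i$ and a large multiple of $\sigma$.

Let $\xi_1,\dots,\xi_n$ be a basis of $E^*$ consisting of unit functionals, and put
$$H=\Big\{b\in(0,\infty)^n:\ \Big|\sum b_i\xi_i\Big|_*=1\Big\}.$$
If $H$ lay in an affine hyperplane, the dual norm would be linear on an open cone. This is impossible, since that norm is strictly convex and $n\ge2$. So $H$ contains affinely independent points $b^0,\dots,b^n$.

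Choose distinct points $t_0,\dots,t_n\in T$. A partition of unity followed by normalization gives a continuous map $b:T\to H$ with $b(t_j)=b^j$. Put $\xi_i(t)=\xi_i$ for $i\ge1$, and
$$\xi_0(t)=-\sum_{i=1}^nb_i(t)\xi_i.$$
Let $u_i(t)$ be the unit vector at which $\xi_i(t)$ attains its norm. It is continuous in $t$, as in Proposition 2.2(b). With $c_i=\max_t\langle\xi_i(t),h(t)\rangle$ we have
$$\|u_i+h\|^\alpha-1\ge\alpha c_i.$$

For every $t$,
$$\langle\xi_i,h(t)\rangle\le c_i\quad(i\ge1),\qquad\sum_{i\ge1}b_i(t)\langle\xi_i,h(t)\rangle\ge-c_0.$$
The $b_i(t)$ are bounded and bounded away from zero. So these inequalities give $\|h\|\le C_1\max_i|c_i|$, with $C_1$ independent of $h$. At $t=t_j$ they also give
$$\beta_j:=c_0+\sum_{i\ge1}b_i^jc_i\ge0.$$
By affine independence the linear map $c\mapsto\beta$ is invertible. Hence
$$\max_i|c_i|\le C_2\sum_j\beta_j=C_2\sum_i\sigma_ic_i,$$
where $\sigma_0=n+1$ and $\sigma_i=\sum_jb_i^j>0$ for $i\ge1$. This proves (4.4). ∎

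For convex problems, the dependence on $r(T)$ in Theorem 3.1(a) is exact as well.

**Theorem 4.4**

Let $E$ be smooth and strictly convex, let $T$ be arbitrary, and let $P=C(T;E)$. The least $m\ge1$ with $\Sigma_m=P^*$ is
$$1+\min(n,r(T)).$$
This is also the least number of shifts that suffices for every convex $\hat Q$ at every point where a multiplier exists.

*Proof.* The second assertion follows from the first by Proposition 2.1 and problem (2.1). In view of Theorem 3.1(a) and Proposition 2.2(c), it remains to show that $\Sigma_{r+1}=P^*$ when $r=r(T)$ is finite.

In that case $T$ is scattered. It is the disjoint union of the sets $R_j=T^{(j)}\setminus T^{(j+1)}$, $0\le j\le r$, and $R_r$ is finite. Any $\lambda\in P^*$ has the form
$$\lambda=\sum_la_ld_l\delta_{t_l},\qquad a_l>0,\quad\sum a_l<\infty,\quad|d_l|_*=1,$$
with distinct points $t_l$. Choose $\varepsilon_l\in(0,\frac12]$ with $\sum a_l/\varepsilon_l<\infty$, and with $\varepsilon_l\to0$ if there are infinitely many atoms. Choose also a locally constant function $\xi:T\to E^*$ with $|\xi|_*=1$ and $\xi(t_l)=d_l$ whenever $t_l\in R_r$.

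For $j<r$ put
$$\nu_j=\sum_{t_l\in R_j}(a_l/\varepsilon_l)\,\delta_{t_l}.$$
Define $g_j$ on $T^{(j)}$ by $g_j(t_l)=\varepsilon_ld_l$ for $t_l\in R_j$, and $g_j=0$ elsewhere. The points of $R_j$ are isolated in $T^{(j)}$, so $g_j$ is a uniform limit of continuous functions and is continuous. Moreover $|g_j-\xi|_*\ge\frac12$. Now
$$\lambda=\sum_{j<r}(g_j-\xi)\,\nu_j+\xi\Big(\sum_{j<r}\nu_j+\sum_{t_l\in R_r}a_l\delta_{t_l}\Big),$$
and each of these $r+1$ terms is norm-attaining by Proposition 2.2(b). ∎

For example, every functional on the complex space $C[0,1]$ is a sum of three norm-attaining functionals, and some are not a sum of two.

## 5. AN EXAMPLE WITH A TIME-LAG SYSTEM

We combine the dynamics of Example 1 of [12], now with $x(t),y(t)\in R^n$, with a cost of the type used in Example 2 there. Given a reference control $z\in L^2(0,2;R^n)$, the problem is
$$\text{minimize}\quad Q(y)=\int_0^2|y(t)-z(t)|_2^2\,dt \tag{5.1}$$
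subject to
$$\dot x(t)=-x(t-1)+y(t)\ \text{ a.e. in }[0,2],\qquad x=0\text{ on }[-1,0],\qquad x=p_0\text{ on }[1,2]. \tag{5.2}$$

Let $Y$ consist of the $L^2$ controls that are continuous on $[1,2]$. The operator $Sy=x|_{[1,2]}$ maps $Y$ into
$$P=C^1([1,2];E),\qquad\|p\|=\max\Big(|p(2)|,\ \max_{1\le t\le2}|\dot p(t)|\Big),$$
and we put $Y_p=\{y\in Y:Sy=p\}$. The map $p\mapsto(\dot p,p(2))$ is an isometry of $P$ onto $C(T;E)$, where $T$ is $[1,2]$ together with one isolated point.

**Theorem 5.1**

There is a dense $G_\delta$ set of reference controls $z\in L^2(0,2;R^n)$ with the following property. Let $E$ be smooth or semialgebraic, and let $\alpha>1$. For every $p_0\in P$, problem (5.1)–(5.2) has a unique solution and a multiplier, and $m$ shifts suffice at $p_0$ iff $m\ge f(E)$.

In particular, for such $z$ every terminal function requires exactly $n+1$ shifts if $E$ is Euclidean, and exactly two if $E$ is polyhedral.

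*Proof.* Consider the property
$$\operatorname{meas}\{t\in U:z(t)\in V\}>0\quad\text{for all open intervals }U\subset[1,2]\text{ and open balls }V\subset R^n. \tag{5.3}$$
For fixed $U$ and $V$, the functions violating it form a closed subset of $L^2$, as one sees by passing to almost everywhere convergent subsequences. This subset has empty interior, since $z$ can be changed on a short interval. It is enough to test rational $U$ and $V$. By Baire's theorem, (5.3) defines a dense $G_\delta$ set. Fix $z$ in it.

For $p\in P$, an admissible control is given by $y=p(1)$ on $[0,1)$ and $y(t)=\dot p(t)+(t-1)p(1)$ on $[1,2]$. Every admissible $L^2$ control equals $\dot p(t)+x(t-1)$ on $[1,2]$, and so belongs to $Y$. Thus $Y_p$ is a nonempty closed affine subspace of $L^2$, and the solution exists and is unique.

The functional $\hat Q$ is convex and nonnegative, and the control just given shows that it is bounded on bounded sets. Hence it is continuous and has a multiplier at every point. By Propositions 2.1 and 2.2(c), $f(E)$ shifts suffice everywhere.

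For the converse, let $\hat y$ be the solution for $p_0$, and let
$$\langle\lambda,p\rangle=\langle a,p(2)\rangle+\int_{[1,2]}\langle d\mu,\dot p\rangle$$
be any multiplier at $p_0$. Then $\hat y$ minimizes $Q(y)+\langle\lambda,Sy\rangle$ over $Y$.

Take a variation $k$ that vanishes on $[0,1)$ and is continuous on $[1,2]$. Then $(Sk)(t)=\int_1^tk$, and therefore
$$\int_1^2\langle2(\hat y-z)+a,\,k\rangle\,dt+\int_{[1,2]}\langle d\mu,k\rangle=0.$$
It follows that $\mu$ has the Lebesgue density
$$g=2z-2\hat y-a.$$
Since $\hat y$ is continuous on $[1,2]$, the function $g$ inherits property (5.3) from $z$.

Suppose $\lambda\in\Sigma_m$, and take $\Gamma$ from Proposition 2.2(a). By (5.3), the set
$$A=\{t\in[1,2]:\ 0\ne g(t)\in\Gamma(t)\}$$
surrounds every point of $[1,2]$. If $E$ is smooth, Lemma 3.2(a) with $A_0=\dots=A_n=A$ gives $m\ge n+1=f(E)$. If $E$ is semialgebraic, Lemma 3.2(b) gives $m\ge f(E)$. Proposition 2.1 completes the proof. ∎

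Three remarks explain the scope of this example.

1. The dual functional (1.2) is upper semicontinuous. So for $z$ and $E$ as in the theorem and $m<f(E)$, no maximizing sequence in $W_m$ has a norm-convergent subsequence. This holds for every rule of updating the shifts and weights, although $S$ is onto and there is no duality gap.

2. If the same problem is posed with $Y=L^2$ and the Hilbert space $P=W_1^2$ of [12], one shift suffices at every point, by Proposition 2.1.

3. Some roughness of $z$ is necessary. Suppose $z$ is continuous on $[1,2]$ and $E$ is strictly convex. Then the multiplier has a continuous density $g$ on $T$. Writing $g=(g+d)-d$ with a large constant $d\in E^*$ and using Proposition 2.2(b), we see that two shifts suffice.

## 6. CONCLUSIONS

The number of shifted penalty terms with exponent $\alpha>1$ needed for dense strong duality has been determined in the maximum norm on an interval, for l.s.c. primal functionals bounded below. It is $n+1$ for every smooth norm on $R^n$, and $f(E)$ for every semialgebraic norm. The lower bound is already forced by a linear-quadratic time-lag problem with a surjective constraint operator.

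The number is not determined by the topology of the constraint space. An arbitrarily small change from a polyhedral to a smooth norm on $R^n$ raises it from $2$ to $n+1$. Nor can it be read from a discretization, since every finite-dimensional space has shift number one.

Two cases are not settled here. For norms that are neither smooth nor semialgebraic, the upper bound $f(E)$ is proved but its sharpness is not. For smooth norms and $0<r(T)<n$, we have only $r(T)+1\le s(P)\le n+1$. The lower value is exact for convex problems when the norm is also strictly convex.
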